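\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathsf e}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
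\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\hw}{\operatorname{hw}}
\newcommand{\sinc}{\operatorname{sinc}}

\title{Second-Order Optimal Simultaneous Quantile Inference\\
under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the first two terms of the smallest attainable width of
simultaneous quantile intervals under local differential privacy. Consider $k$
equally spaced probabilities spanning a range of length $\rho$, where $k$
diverges no faster than a specified power of the effective sample size. With
$n$ users and budget $\eps$, the optimal density-standardized half-width is
\[
 \frac1\pi\sqrt{\frac{2\log k}{nI_{\eps,\rho}}}\,
 \bigl[\log k-\{\kappa+o(1)\}\log\log k\bigr].
\]
The constant $I_{\eps,\rho}$ is the value of a four-variable program. The
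universal constant $\kappa\in(0.843,0.857)$ is determined by the survival
exponent of Brownian motion above a square-root boundary. It exceeds Bramson's
coefficient $3/4$ because the best design shares information unequally among
resolutions. The lower bound holds for fully interactive protocols. It is
attained by two cohorts in which every user sends at most three numbers. The
same procedure has polynomially small coverage error for every closed set of
interior targets, including a continuum, and for every H\"older exponent of the
density.
\end{abstract}

\section{Introduction}\label{sec:intro}

Readers of a wage-percentile table rarely use a single entry. They compare the
top with the middle and the middle with the bottom, and they choose these
comparisons after seeing the numbers. The accompanying intervals must therefore
hold jointly. When respondents randomize their own records under local
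differential privacy (LDP), the width of the intervals depends on a design
decision: how the information in a report is divided between coarse and fine
features of the distribution. This paper solves that design problem to second
order.

The closest work is \citet{LiuHu2026}, which extends scalar private quantile
inference \citep{Liu2023} to a growing grid. It combines range-tree reports
\citep{Cormode2019} with a one-step correction and Gaussian multipliers. Its
main theorem gives asymptotically exact joint coverage for $k$ targets under
rate conditions on the grid, the gain, and the bandwidth. These conditions are
verified there for Lipschitz densities, privacy budgets bounded away from zero,
and $\log k=o(n^{1/9})$. For $\eps\le1$ the half-width is
$O_{\Pp}\{(\log k)^{3/2}/(\eps\sqrt n)\}$. No lower bound is given.

Related lower bounds concern other losses or other models.
\citet{Edmonds2020} show that noninteractive LDP protocols need a sample size
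of order at least $\log^2k$ to answer $k$ threshold queries.
\citet{LiuChangHu2026} find the order $(\log N)^2/N$, with $N=n\eps^2$, of the
integrated squared risk for the cumulative distribution function (CDF) and the
quantile function, allowing blackboard interaction. Under central approximate
privacy, \citet{Bairaktari2026} and \citet{Harrison2026} prove that the order
$(\log k)^{3/2}$ is necessary for the largest error of $k$ prefix sums. These
results identify orders of magnitude only.

Our targets are $Q(\tau)=F^{-1}(\tau)$ for $\tau$ in a closed set $\cT_n$,
which may be infinite. Widths are expressed through
\begin{equation}\label{eq:w}
 w_n(k,\rho;c)=\frac1\pi\sqrt{\frac{2\log k}{nI_{\eps,\rho}}}\,
 (\log k-c\log\log k).
\end{equation}
We strengthen the theorem of \citet{LiuHu2026} in three ways. First, joint
coverage holds with an explicit polynomial error under their distributional
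assumptions alone, with no condition on the number of targets. Second, the
standardized half-width is at most \eqref{eq:w} with $c=\kappa-o(1)$, where
$\rho$ is the span of $\cT_n$ and $k$ is its size capped at
$\lceil\sqrt N\rceil$. Third, for equally spaced grids of up to polynomial size,
no interactive protocol achieves a coefficient $c>\kappa$. For denser equally
spaced grids and for intervals of probabilities, we prove optimality of the
order only.

The construction replaces the tree by a periodic query with a random frequency.
For a fixed frequency the report resembles the wheel mechanism of
\citet{Wang2020}, and it has the two-valued likelihood of staircase and
subset-selection mechanisms \citep{Kairouz2014,YeBarg2018}. A log-uniform
frequency would mirror the square-root factorization used in central privacy,
where the factor $1/\pi$ is familiar \citep{Fichtenberger2023}. The estimation
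error would then be a log-correlated field, whose maximum has the correction of
\citet{Bramson1978}. It is known that decreasing variance profiles lower such
maxima, and that small perturbations of the profile can change the logarithmic
correction \citep{FangZeitouni2012,BovierHartung2020,Alban2024}. In our problem
a perturbation also consumes information. The gain and the cost balance when
its size is the inverse square root of the distance to the nearer extreme
resolution.

The lower bound has two parts. We first show that a general protocol can do no
better than a stationary Gaussian error whose spectrum obeys one budget
constraint. We then construct a single family of paths across resolutions that
produces a large error for every admissible spectrum.

Section~\ref{sec:method} describes the procedure, Section~\ref{sec:theory}
states the results, and Section~\ref{sec:conclusion} discusses what remains
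open. All proofs are in the appendices.

\section{Periodic private scores and quantile inference}\label{sec:method}

Throughout, $\eps=\eps_n\in(0,\ol\eps]$ for a fixed $\ol\eps<\infty$, and
\[
 \lambda=e^\eps-1,\qquad N=n\eps^2\to\infty,\qquad r_n=N^{-1/2}\log^3N .
\]
A randomizer is $\eps$-LDP if changing its input multiplies the probability of
any set of reports by at most $e^\eps$. We write $\ee(x)=\exp(2\pi\mathrm ix)$
and use $\preceq$ for the positive semidefinite order.

\subsection{Two design constants}

For $\rho\in[0,1]$, put $d(p,b)=1+\lambda\{\rho p+(1-\rho)b\}$ and define
\begin{equation}\label{eq:I}
 I_{\eps,\rho}=\max\sum_{b=0}^1\omega_b\frac{\lambda^2p_b(1-p_b)}{d(p_b,b)}.
\end{equation}
The maximum is over $\omega_0,\omega_1\ge0$ and $p_0,p_1\in[0,1]$ subject to
\begin{equation}\label{eq:feasible}
 \sum_{b=0}^1\omega_b(1+\lambda p_b)=\sum_{b=0}^1\omega_b(1+\lambda b)=1 .
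\end{equation}

Let $\varphi$ be the standard normal density. Let $\Lambda(a)$ be the lowest
eigenvalue of $-\frac12\partial_z^2+\frac z2\partial_z$ in
$L^2((a,\infty),\varphi)$ with a Dirichlet condition at $a$. This is the decay
exponent of the probability that Brownian motion stays above $a\sqrt t$
\citep[see][]{Breiman1967}. Set
\begin{equation}\label{eq:kappa}
 \kappa=\frac14+\max_{a\in\R}\Bigl\{\Lambda(a)-\frac{a^2}2\Bigr\}.
\end{equation}

\begin{proposition}[Design constants]\label{prop:constants}
\textup{(i)} Let $\nu_\eps=4e^\eps/\lambda^2$. Then
$\nu_\eps^{-1}\le I_{\eps,\rho}\le\lambda^2/4$, and the first inequality is
strict for $\rho<1$. The map $\rho\mapsto\log I_{\eps,\rho}$ is
$\lambda$-Lipschitz.

\textup{(ii)} The maximum in \eqref{eq:kappa} is attained at a unique point
$a_*\in(0,1)$, and
\[
 \frac{27}{32}\le\kappa\le\frac34+\frac1{3\pi}.
\]
\end{proposition}

In particular, $I_{\eps,\rho}\asymp\eps^2$. The number $\nu_\eps$ is the noise
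constant of the unary encoding used by \citet{LiuHu2026}. It can be improved for
interior targets because users outside the target range can be given their own
reporting probabilities.

\subsection{Periodic scores from one report}\label{sec:channel}

The channel has two parameters, an integer $K\ge8$ and $\rho\in[0,1]$. Its input
is a label $J\in\{0,1,\ldots,K+1\}$. We call $1,\ldots,K$ the inner labels.
Write $T=\log K$ and $I=I_{\eps,\rho}$. Fix a maximizer $(\omega_b,p_b)$ in
\eqref{eq:I}, and put $d_b=d(p_b,b)$.

The intended noise level at resolution $t\in[0,T]$ is
\begin{equation}\label{eq:profile}
 \sigma(t)=
 \begin{cases}
 1+a_*\{8(1+t)\}^{-1/2},&0\le t\le T/2,\\
 1-a_*\{8(1+T-t)\}^{-1/2},&T/2<t\le T.
 \end{cases}
\end{equation}
Let $\chi(t)$ equal $e^t$ for $t<0$, $\sigma(t)^{-2}$ on $[0,T]$, and zero for
$t>T$. We have $\int_0^T(\sigma-1)=0$ and
$\int_0^T(\sigma-1)^2=\frac14a_*^2\log(1+T/2)$, and $\int_0^T|\sigma-1|^3$ is
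bounded. Hence
\begin{equation}\label{eq:BT}
 B_T:=\int_\R\chi(t)\,dt=T+\tfrac34a_*^2\log T+O(1).
\end{equation}

With probability $1/T$, the user sends a bit $R$ with
$\Pp(R=1\mid J)=(1+\lambda\1\{J=0\})/(2+\lambda)$. Otherwise the user draws $t$
with density $\chi/B_T$, sets $\xi=e^t/K\in(0,1]$, and sends $(\xi,b,\phi)$.
Given $\xi$ and $J$, the pair $(b,\phi)\in\{0,1\}\times[0,1)$ has density
\begin{equation}\label{eq:channel}
 \begin{cases}
 \omega_b\bigl[1+\lambda\1\{(\phi-\xi J)\bmod1<p_b\}\bigr],&1\le J\le K,\\
 \omega_b(1+\lambda b),&J\in\{0,K+1\}.
 \end{cases}
\end{equation}
Both expressions integrate to one by \eqref{eq:feasible}, and both lie in
$[\omega_b,e^\eps\omega_b]$. The bit $R$ is a randomized response. The channel
is therefore $\eps$-LDP.

To decode, let $c_{bl}=\int_0^{p_b}\ee(-lu)\,du$ for integers $l\ne0$, and put
\[
 h_l=\frac{\lambda^2}I\sum_{b=0}^1\frac{\omega_b|c_{bl}|^2}{d_b}.
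\]
By Parseval's identity, $(h_l)$ is a symmetric probability distribution. Let
$\varpi$ be the $1$-periodic density of $l\xi\bmod1$ when $l\sim(h_l)$ is
independent of $\xi$. For $z\in\Z$ let
$\psi(z)=\1\{z\ge0\}\min\{1,(2-z/K)_+\}$, and write
$\wh\psi(\zeta)=\sum_z\psi(z)\ee(-z\zeta)$. For $0\le j\le K$, define
\begin{equation}\label{eq:decoder}
 D_j=\frac\lambda{Id_b}\sum_{l\ne0}\ol{c_{bl}}\,
 \frac{\wh\psi(l\xi)}{\varpi(l\xi)}\,\ee\{l(j\xi-\phi)\}.
\end{equation}
The series is real and converges in $L^2(d\phi)$. The score is
$G_j=T\{(2+\lambda)R-1\}/\lambda$ if a bit was sent, and $G_j=D_j/(1-T^{-1})$
otherwise.

\begin{proposition}[Periodic-score moments]\label{prop:moments}
There are constants $c,C>0$, depending only on $\ol\eps$, with the following
properties.

\textup{(i)} For every law of $J$, every $0\le j\le K$, and every $q\ge2$,
\[
 \E(G_j\mid J)=\1\{J\le j\},\qquad
 (\E|G_j|^q)^{1/q}\le CqT/\eps,\qquad \Var(G_j)\ge c/\eps^2 .
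\]

\textup{(ii)} Suppose every inner label has probability at most $24/K$, and
$|\Pp(1\le J\le K)-\rho|\le1/T$. Then
\begin{equation}\label{eq:domination}
 \Cov(G)\preceq\frac{B_T}{\pi^2I}(\Gamma+\Gamma'),\qquad
 \Gamma_{jj'}=\int_0^T\sigma(t)^2\bigl(1-e^{t-T}|j-j'|\bigr)_+\,dt,
\end{equation}
where $\Gamma'$ is positive semidefinite with diagonal entries at most $C$.
\end{proposition}

Thus each score has variance at most
$\{1+o(1)\}(\log K)^2/(\pi^2I)$. At a typical rank, the variance formula of
\citet{LiuHu2026} gives $\{1+o(1)\}\nu_\eps(\log_2K)^2/4$ for the fused tree
score. The limiting ratio is at least $\pi^2/(4\log^22)>5.1$.

\subsection{Localization and fresh-score calibration}\label{sec:procedure}

We follow \citet{LiuHu2026} in learning the locations first and then applying a
one-step correction with fresh users. Here a single vanishing fraction of the
sample learns both locations and densities. Let $[L,U]$ be a public bracket.
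Write $k_n\in\{1,2,\ldots,\infty\}$ for the size of $\cT_n$, and put
\[
 \ol k_n=\min\{k_n,\lceil\sqrt N\rceil\},\qquad
 \rho_n=\max\cT_n-\min\cT_n .
\]
Choose anchors $\tau_1<\cdots<\tau_m$ by setting $\tau_1=\min\cT_n$ and
$\tau_{j+1}=\min\{\tau\in\cT_n:\tau\ge\tau_j+r_n\}$ for as long as possible.
For large $N$ we have $m\le\ol k_n$. For $\tau\in\cT_n$, let $j(\tau)$ be the
largest $j$ with $\tau_j\le\tau$. Then $\tau-\tau_{j(\tau)}<r_n$.

\emph{Stage 1} uses $n_1=\lceil n/\log^2N\rceil$ users and the channel with
$K=\lceil N\rceil$ and $\rho=1$. Put $x_j=L+(U-L)j/K$ for $0\le j\le K$. A user
with value $X$ takes the label $J=\#\{j:x_j<X\}$. Let $\wt F(x_j)$ be the
average of the scores $G_j$, and extend $\wt F$ by its value at the nearest grid
point. Let $q_j$ be the first grid point at which $\wt F\ge\tau_j$, or $U$ if
there is none. Then $q_1\le\cdots\le q_m$. Set
\[
 \wh f_j=\max\Bigl\{\frac1N,\
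 \frac{\wt F(q_j+N^{-1/4})-\wt F(q_j-N^{-1/4})}{2N^{-1/4}}\Bigr\}.
\]

\emph{Stage 2} uses the other $n_2=n-n_1$ users and the channel with
$K=8\ol k_n$ and $\rho=\tau_m-\tau_1$. For $j=2,\ldots,m$ in turn, assign the
next $\lceil\ol k_n(\tau_j-\tau_{j-1})\rceil$ inner labels to the cell
$(q_{j-1},q_j]$. At most $2\ol k_n$ labels are used. A user in a cell picks one
of its labels uniformly at random. Users with $X\le q_1$ take label $0$, and
users with $X>q_m$ take label $K+1$. Let $G_{i,j}$ be user $i$'s score at the
last label of cell $j$, or at label $0$ when $j=1$. Given Stage 1, its mean is
$F(q_j)$. Write $\ol G_j$ for the cohort average.

Let $g_1,g_2,\ldots$ be independent standard normal multipliers, and let
$\wh c_{1-\alpha}$ be the conditional $(1-\alpha)$ quantile of
\[
 \max_{j\le m}\Bigl|n_2^{-1/2}\sum_{i=1}^{n_2}g_i(G_{i,j}-\ol G_j)\Bigr|.
\]
For $\tau\in\cT_n$ and $j=j(\tau)$, report
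\begin{equation}\label{eq:intervals}
 \wh Q(\tau)=q_j+\frac{\tau-\ol G_j}{\wh f_j},\qquad
 \cI_n(\tau)=\Bigl[\wh Q(\tau)-\frac{\wh c_{1-\alpha}}{\wh f_j\sqrt{n_2}},\
 \wh Q(\tau)+\frac{\wh c_{1-\alpha}}{\wh f_j\sqrt{n_2}}\Bigr].
\end{equation}
Each user sends one $\eps$-LDP report, and the public query changes once. No
smoothness constant enters the tuning.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Sampling and local regularity]\label{ass}
The observations are i.i.d.\ with continuous CDF $F$, and $\cT_n$ is a nonempty
closed subset of $[\tau_-,\tau_+]\subset(0,1)$. For every $\tau\in\cT_n$, we
have $Q(\tau)\in[L+3\delta_0,U-3\delta_0]$, and on
$[Q(\tau)-2\delta_0,Q(\tau)+2\delta_0]$ there is a density $f$ with
\[
 f_-\le f(x)\le f_+,\qquad |f(x)-f(y)|\le L_f|x-y|^\beta .
\]
The constants $\tau_\pm,L,U$, the positive constants $\delta_0,f_\pm,L_f$, and
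$\beta\in(0,1]$ are fixed.
\end{assumption}

These are the sampling and smoothness assumptions of \citet{LiuHu2026}. From now
on, $c$ and $C$ may depend on these constants and on $\ol\eps$. Inequalities are
asserted for all sufficiently large $N$.

\subsection{One-step expansion and simultaneous coverage}

\begin{theorem}[Uniform one-step expansion]\label{thm:onestep}
Under Assumption~\ref{ass}, there is a Stage-1 event of probability at least
$1-1/N$ on which, for all $\tau\in\cT_n$ and $j=j(\tau)$,
\begin{gather}
 |F(q_j)-\tau_j|\le r_n,\qquad
 |\wh f_j-f(Q(\tau))|\le CN^{-\beta/4}\log^3N,\label{eq:pilot}\\
 \bigl|\wh f_j\{\wh Q(\tau)-Q(\tau)\}+\ol G_j-F(q_j)\bigr|
 \le CN^{-1/2-\beta/4}\log^6N .\label{eq:onestep}
\end{gather}
\end{theorem}

\begin{theorem}[Coverage for arbitrary target sets]\label{thm:coverage}
Under Assumption~\ref{ass},
\[
 \sup_{0<\alpha<1}\bigl|\Pp\{Q(\tau)\in\cI_n(\tau)\text{ for all }\tau\in\cT_n\}
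 -(1-\alpha)\bigr|\le CN^{-\beta/7}.
\]
If $\wh c_{1-\alpha}$ is replaced by the $r$th smallest of $M$ simulated
multiplier maxima, the same bound holds with $r/(M+1)$ in place of $1-\alpha$.
\end{theorem}

For an unbounded sequence $\eps_n$, one can run the procedure at budget
$\min(\eps_n,\ol\eps)$ and retain this coverage guarantee.

\subsection{Optimal width}

For a family of intervals $\cI=\{\cI(\tau)\}_{\tau\in\cT_n}$, define the
standardized half-width
\[
 \hw_F(\cI)=\tfrac12\sup_{\tau\in\cT_n}f(Q(\tau))\,|\cI(\tau)| .
\]

\begin{theorem}[Two-term width bound]\label{thm:width}
Suppose $k_n\to\infty$, where $k_n=\infty$ is allowed. For fixed
$\alpha\in(0,1)$ and $\eta>0$, uniformly over $F$ satisfying
Assumption~\ref{ass},
\[
 \Pp\{\hw_F(\cI_n)\le w_n(\ol k_n,\rho_n;\kappa-\eta)\}\longrightarrow1 .
\]
\end{theorem}

For the converse, an \emph{interactive $\eps$-LDP protocol} is one whose
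transcript $Z$, given the data $x_1,\ldots,x_n$, has a density of the form
\begin{equation}\label{eq:protocol}
 \prod_{i=1}^n\mathsf q_i(z,x_i),\qquad
 \mathsf q_i(z,x)\le e^\eps\mathsf q_i(z,x')
 \quad\text{for all $i,x,x'$ and almost every $z$.}
\end{equation}
This class contains sequential protocols with adaptive queries. It also contains
blackboard protocols in which users speak repeatedly under a total budget
$\eps$. In both cases $\mathsf q_i$ is the product of the kernels of user $i$'s
messages. Public randomness is included in $Z$.

Fix any $F_0$ that satisfies Assumption~\ref{ass} with target set
$[\tau_-,\tau_+]$. Let $\cF_n$ consist of the distributions $F$ such that
$F-F_0$ has a density supported in $[F_0^{-1}(\tau_-),F_0^{-1}(\tau_+)]$ whose
supremum norm and $\beta$-H\"older seminorm are at most $1/\log N$.

\begin{theorem}[Matching local lower bound]\label{thm:lower}
Suppose $\cT_n$ contains $k+1$ equally spaced points with span $\rho$. Assume
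that $\rho$ is bounded away from zero, $k\to\infty$, and $k\le N^\gamma$ for a
fixed $\gamma<1/(2+2\beta)$. For every $\eta>0$, every sequence of interactive
$\eps$-LDP protocols, and all intervals $\cI$ computed from their transcripts,
\[
 \inf_{F\in\cF_n}\Pp_F\bigl\{Q(\tau)\in\cI(\tau)\text{ for all }\tau\in\cT_n,\
 \hw_F(\cI)\le w_n(k,\rho;\kappa+\eta)\bigr\}\longrightarrow0 .
\]
\end{theorem}

The limit is zero, so lowering the confidence level cannot improve either term.
For fixed $\alpha\in(0,1)$, let $w_n^\star$ be the infimum of the numbers $w$
with the following property: some interactive $\eps$-LDP protocol yields
intervals that, for every $F\in\cF_n$, cover all targets and satisfy
$\hw_F\le w$ with probability at least $1-\alpha$.

\begin{corollary}[Minimax half-width]\label{cor:minimax}
Let $\cT_n$ be an equally spaced grid or an interval, with $k_n\to\infty$ and
$\rho_n$ bounded away from zero. Then
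$w_n^\star\asymp(\log\ol k_n)^{3/2}/\sqrt N$. If $k_n\le N^\gamma$ for a fixed
$\gamma<1/(2+2\beta)$, then
\[
 w_n^\star=\frac1\pi\sqrt{\frac{2\log k_n}{nI_{\eps,\rho_n}}}\,
 \bigl[\log k_n-\{\kappa+o(1)\}\log\log k_n\bigr].
\]
\end{corollary}

The form of \eqref{eq:kappa} reflects the design tradeoff. A profile of the
shape \eqref{eq:profile} with parameter $a$ gives the coefficient
$\frac14+\Lambda(a)-a^2/8$ in our bound for the maximum error. Its information
cost \eqref{eq:BT} takes back $3a^2/8$. Equal allocation is the case $a=0$,
which gives $\frac14+\Lambda(0)=\frac34$.

\section{Concluding remarks}\label{sec:conclusion}

For equally spaced interior quantiles, the two terms of the optimal width have
separate origins. Privacy and the span of the targets enter through
$I_{\eps,\rho}$. The allocation of information among resolutions determines
$\kappa$. One round of adaptation is enough to match fully interactive
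protocols in both terms.

Two questions remain. First, once the grid size reaches about
$N^{1/(2+2\beta)}$, smoothness constrains neighboring quantiles as strongly as
the reports do. In that range we determine the order of the width but not its
constants. Second, the width expansion is asymptotic in $\log k$, and we have
not studied its accuracy for moderate grids. Coverage does not rely on this
expansion, since the multipliers calibrate the actual scores.

\appendix
\section*{Proof organization}

Appendices~\ref{app:constants}--\ref{app:upper} analyze the procedure, and
Appendices~\ref{app:gaussian} and~\ref{app:reduction} prove the lower bound.
Appendix~\ref{app:coverage} follows the one-step and multiplier argument of
\citet{LiuHu2026}. The Brownian fields with triangular covariance are versions
of the modified branching random walk of \citet{BramsonZeitouni2012}. Barriers
and truncated second moments go back to \citet{Bramson1978}; see
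\citet{Berestycki2017} for truncation under a tilted law. Trace bounds on
private Fisher information appear in \citet{Barnes2020}, and
\citet{Bairaktari2026} also work with the range of the error vector.

Besides textbook inequalities, we use the following results. Write $\cN_A$ for
the centered Gaussian law with precision matrix $A$, and let $\cK$ be a
symmetric convex set.
\begin{enumerate}
\item[(F1)] \citep{Anderson1955} The probability of $\cK$ under a centered
Gaussian law does not increase if $\cK$ is translated or if the covariance is
increased in the order $\preceq$.
\item[(F2)] \citep[Proposition~2.1, Corollary~4.2, Lemma~A.1]{CCK2017} Take $n$
i.i.d.\ centered vectors in $\R^p$, $p\ge3$. Suppose each coordinate $Y$ has
$\E Y^2\ge c$, $\E|Y|^3\le D$, $\E Y^4\le D^2$, and $\E e^{|Y|/D}\le2$, where
$D\ge1$. On rectangles, the law of the normalized sum is within
$C\{D^2\log^7(pn)/n\}^{1/6}$ of the Gaussian law with the same covariance. With
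probability at least $1-1/n$, so is the conditional law of the multiplier sum.
The CDF of the largest absolute Gaussian coordinate is
$C\sqrt{\log p}$-Lipschitz.
\item[(F3)] \citep{CFM2004} The standard Gaussian measure of
$\operatorname{diag}(e^{s_1},\ldots,e^{s_p})\cK$ is log-concave in $s\in\R^p$.
\item[(F4)] \citep{Caffarelli2000,Chewi2023} Let $e^{-V_1}$ and $e^{-V_2}$ be
probability densities on $\R^p$ with $\nabla^2V_1\preceq c_1\mathrm{Id}$ and
$\nabla^2V_2\succeq c_2\mathrm{Id}$, $c_2>0$. The Brenier map from the first to
the second is $\sqrt{c_1/c_2}$-Lipschitz.
\end{enumerate}

\section{The Design Constants}\label{app:constants}

\begin{proof}[Proof of Proposition~\ref{prop:constants}]
(i) The upper bound follows from $d\ge1$ and $\omega_0+\omega_1\le1$. For the
lower bound, take $p_0=p_1=p=1/(e^\eps+1)$ and
$(\omega_0,\omega_1)=(1-p,p)/(1+\lambda p)$. Since
$(1-p)d(p,0)+p\,d(p,1)=1+\lambda p$, Jensen's inequality bounds the objective
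below by $\lambda^2p(1-p)/(1+\lambda p)^2=\nu_\eps^{-1}$, strictly if $\rho<1$.
The feasible set does not depend on $\rho$, and
$|\partial_\rho\log d|\le\lambda$. This gives the Lipschitz bound.

(ii) Multiplication by $\sqrt\varphi$ turns
$-\frac12\partial_z^2+\frac z2\partial_z$ into
$-\frac12\partial_z^2+z^2/8-1/4$. After a shift by $a$, the number
$E(a)=\Lambda(a)-a^2/8$ is therefore the lowest Dirichlet eigenvalue of
\[
 \mathcal H_a=-\frac12\partial_z^2+\frac{z^2}8-\frac14+\frac{az}4
 \quad\text{on }L^2(0,\infty).
\]
The spectrum is discrete, and $E(a)$ is simple with a positive normalized
eigenfunction $u_a$. By the Rayleigh principle, $E$ is an infimum of affine
functions and hence concave. First-order perturbation of a simple eigenvalue
gives $E'(a)=\frac14\int zu_a^2$.

The positive eigenfunctions $z$ on $(0,\infty)$ and $z^2-1$ on $(1,\infty)$ show
that $\Lambda(0)=1/2$ and $\Lambda(1)=1$. The strictly concave function
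$\Lambda(a)-a^2/2=E(a)-3a^2/8$ thus equals $1/2$ at both $0$ and $1$. It has a
unique maximizer $a_*\in(0,1)$. Concavity gives $E(1/2)\ge11/16$, so the maximum
is at least $19/32$. Since $u_0^2=2z^2\varphi$, concavity also gives
$E(a)\le1/2+a/\sqrt{2\pi}$, so the maximum is at most $1/2+1/(3\pi)$.
\end{proof}

Write $u=u_{a_*}$. The first-order condition $E'(a_*)=3a_*/4$ gives
\begin{equation}\label{eq:firstorder}
 \int_0^\infty zu(z)^2\,dz=3a_*,\qquad
 \cE:=E(a_*)-\tfrac34a_*^2=\kappa-\tfrac14-\tfrac38a_*^2\in(0,1).
\end{equation}
If $\mathsf B$ is a standard Brownian motion, then $e^{-s/2}\mathsf B_{e^s}$ is
a stationary diffusion with generator
$\frac12\partial_z^2-\frac z2\partial_z$. Its semigroup killed at $a$ has
$L^2(\varphi)$ norm $e^{-\Lambda(a)s}$. Consequently,
\begin{equation}\label{eq:survival}
 \Pp\{\mathsf B_t>a\sqrt t\text{ for }t_1\le t\le t_2\}
 \le(t_2/t_1)^{-\Lambda(a)}.
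\end{equation}

\begin{lemma}[Information inequality]\label{lem:information}
For every finite family $\omega_i\ge0$ and $p_i,b_i\in[0,1]$,
\[
 \sum_i\omega_i\frac{\lambda^2p_i(1-p_i)}{d(p_i,b_i)}
 \le I_{\eps,\rho}\Bigl\{\sum_i\omega_id(p_i,b_i)
 +e^\eps\Bigl|\sum_i\omega_i(p_i-b_i)\Bigr|\Bigr\}.
\]
\end{lemma}

\begin{proof}
Add a term of weight $|\sum_i\omega_i(p_i-b_i)|$, with $(p,b)$ equal to $(0,1)$
or $(1,0)$, so that $\sum\omega_i(p_i-b_i)$ becomes zero. This term contributes
nothing to the left side and has $d\le e^\eps$. By homogeneity, it remains to
treat families with $\sum\omega_i(p_i-b_i)=0$ and $\sum\omega_id(p_i,b_i)=1$.

Split term $i$ into terms with $b=0$ and $b=1$, of weights $\omega_i(1-b_i)$ and
$\omega_ib_i$. Then merge all terms with the same $b$, replacing their values of
$p$ by the weighted mean. Both operations preserve the two constraints. The
first cannot decrease the left side, because $1/d$ is convex in $b$. The second
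cannot either, because $p(1-p)/(x+yp)$ has second derivative
$-2x(x+y)/(x+yp)^3<0$ for $x>0$ and $y\ge0$. The resulting two terms satisfy
\eqref{eq:feasible}.
\end{proof}

\section{Periodic-Score Moments}\label{app:moments}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
\textit{Step 1: the decoding weights.}
Since $|c_{bl}|\le1/(\pi|l|)$ and $I\asymp\lambda^2$, we have $h_l\le C/l^2$.
For $0<|\zeta|\le1/2$, write $s=\log(K|\zeta|)$. The variable $\log(K|l|\xi)$
has density $\ol\chi/B_T$, where $\ol\chi(s)=\sum_lh_l\chi(s-\log|l|)$. A fixed
finite set of indices carries at least half the mass of $(h_l)$. Discarding the
values of $l\xi$ outside $[-1/2,1/2]$, we obtain
\begin{equation}\label{eq:varpi}
 \varpi(\zeta)\ge\frac{\ol\chi(s)}{2B_T|\zeta|},\qquad
 \ol\chi(s)\ge c\min(1,e^s)\quad(s\le T).
\end{equation}
The identity $\psi(z)-\psi(z-1)=\1\{z=0\}-K^{-1}\1\{K<z\le2K\}$ and the bound
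$\sum_z\psi(z)\le2K$ give
\begin{equation}\label{eq:psihat}
 |\wh\psi(\zeta)|\le\min\Bigl\{2K,\ \frac{1+e^{-s}/2}{2|\sin\pi\zeta|}\Bigr\}.
\end{equation}
Hence $|\wh\psi/\varpi|\le CT$, and the $l$th coefficient in \eqref{eq:decoder}
has modulus at most $CT/(\eps|l|)$. By the Hausdorff--Young inequality,
\begin{equation}\label{eq:HY}
 \|D_j\|_{L^q(d\phi)}\le CqT/\eps\qquad(q\ge2).
\end{equation}
The densities in \eqref{eq:channel} are at most $e^\eps\omega_b$, so the moment
bound in (i) follows.

\textit{Step 2: mean and minimal variance.}
For an outer label, $\phi$ is uniform given $(\xi,b)$, and $\E(D_j\mid J)=0$.
For an inner label, Parseval's identity and the definition of $\varpi$ give
\[
 \E(D_j\mid J)
 =\sum_lh_l\,\E_\xi\Bigl[\frac{\wh\psi(l\xi)}{\varpi(l\xi)}\ee\{l\xi(j-J)\}\Bigr]
 =\psi(j-J)=\1\{J\le j\}.
\]
The bit contributes $\1\{J=0\}$ to $\E(G_j\mid J)$, which proves unbiasedness.
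Conditioning on whether a bit is sent gives
$\Var(G_j)\ge T(2+\lambda)^2\Var(R)/\lambda^2\ge T/\lambda^2$.

\textit{Step 3: reduction to a stationary covariance.}
Call a matrix \emph{small} if it is positive semidefinite with diagonal at most
$CT/\eps^2$. Since $B_T/I\asymp T/\eps^2$, small matrices can be absorbed in
$\Gamma'$. The contribution of the bit to $\E GG^\top$ is small. So is
$\{(1-T^{-1})^{-1}-1\}\E DD^\top$, by \eqref{eq:HY}. As
$\Cov(G)\preceq\E GG^\top$, it remains to bound $\E DD^\top$.

Put $\wh P(\zeta)=\sum_{z=1}^K\Pp(J=z)\ee(-z\zeta)$. Given $\xi$, the density of
$(b,\phi)$ is $\omega_b(d_b+\lambda\Xi_b)$, where
\[
 \Xi_b=\{\wh P(0)-\rho\}(p_b-b)+\sum_{l\ne0}c_{bl}\wh P(l\xi)\ee(l\phi).
\]
For every $l\ne0$ we have $\int_0^1|\wh P(l\xi)|^2d\xi\le24/K$. The squared
$L^2(0,1)$ norm of the density of $\xi$ is
$KB_T^{-2}\int\chi(t)^2e^{-t}dt\le CK/T^2$. The Cauchy--Schwarz inequality
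therefore gives $\E_\xi\|\Xi_b\|_{L^2(d\phi)}\le C/T$. By \eqref{eq:HY} with
$q=4$, the matrix $\lambda\sum_b\omega_b\E_\xi\int DD^\top|\Xi_b|\,d\phi$ is
small. It dominates the contribution of $\Xi_b$ to $\E DD^\top$.

By Parseval's identity, the contribution of $\omega_bd_b$ has entries
\begin{equation}\label{eq:nominal}
 \frac1I\int_{-1/2}^{1/2}\frac{|\wh\psi(\zeta)|^2}{\varpi(\zeta)}
 \ee\{\zeta(j-j')\}\,d\zeta
 =\frac{B_T}{\pi^2I}\int_\R\cos\{2\pi e^{s-T}(j-j')\}\,v(s)\,ds .
\end{equation}
Here $v(s)=2\pi^2\zeta|\wh\psi(\zeta)|^2/\{B_T\varpi(\zeta)\}$ for
$\zeta=e^{s-T}\le1/2$, and $v(s)=0$ otherwise.

\textit{Step 4: comparison of spectra.}
By \eqref{eq:varpi} and \eqref{eq:psihat}, $v(s)\le Ce^s$ for $s<0$, and
\[
 v(s)\le\ol\chi(s)^{-1}+Ce^{-s}+Ce^{s-T}\qquad(0\le s\le T).
\]
Let $v_0=\sigma^2\1_{[0,T]}$. The total variations of $\chi$ and $v_0$ are
bounded uniformly in $T$. Thus
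$\|\ol\chi-\chi\|_1\le C\sum_lh_l\log|l|\le C$. Both $\chi$ and $\ol\chi$ are
bounded below on $[0,T]$, so $\int(v-v_0)_+\le C$.

Fej\'er's formula reads $(1-|x|)_+=\int_\R\cos(2\pi e^sx)\mathsf f(s)\,ds$,
where $\mathsf f(s)=2\sin^2(\pi e^s)/(\pi^2e^s)$ is a probability density with
a finite first moment. Hence $\Gamma_{jj'}$ is the last integral in
\eqref{eq:nominal} with $v$ replaced by $\mathsf f*v_0$. Also
$\|\mathsf f*v_0-v_0\|_1\le C$, so $\int(v-\mathsf f*v_0)_+\le C$. A nonnegative
function in place of $v$ yields a positive semidefinite matrix whose diagonal
entries equal its integral. This proves \eqref{eq:domination}.
\end{proof}

\section{One-Step Expansion and Multiplier Approximation}\label{app:coverage}

\begin{proof}[Proof of Theorem~\ref{thm:onestep}]
By Proposition~\ref{prop:moments}(i), the Stage-1 scores are subexponential with
norm at most $C(\log N)/\eps$. Bernstein's inequality and a union bound give,
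with probability at least $1-1/N$,
\[
 \max_j|\wt F(x_j)-F(x_j)|
 \le C\frac{\log N}\eps\sqrt{\frac{\log N}{n_1}}
 \le\frac{Cr_n}{\sqrt{\log N}} .
\]
Work on this event. Monotonicity of $F$, the local bound $f\ge f_-$, and the
grid spacing $O(1/N)$ imply $|q_j-Q(\tau_j)|\le Cr_n/\sqrt{\log N}$. This proves
the first bound in \eqref{eq:pilot}. It also gives $|q_j-Q(\tau)|\le Cr_n$ for
$j=j(\tau)$. The difference quotient in $\wh f_j$ has bias at most
$CN^{-\beta/4}$ and estimation error at most $Cr_nN^{1/4}$, which proves the
second bound. Finally, the expression inside the absolute value in
\eqref{eq:onestep} equals $\int_{Q(\tau)}^{q_j}\{\wh f_j-f(x)\}\,dx$. Its
modulus is at most $Cr_nN^{-\beta/4}\log^3N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Condition on a Stage-1 outcome in the event of Theorem~\ref{thm:onestep}. The
vectors $(\eps\{G_{i,j}-F(q_j)\})_{j\le m}$ are i.i.d.\ and satisfy (F2) with
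$D=C\log^3N$; repeat coordinates if $m<3$. Since $m\le N$ and $n_2\ge cN$, the
approximation error is at most $CN^{-1/7}$. Let $\Psi$ be the continuous CDF of
the corresponding Gaussian absolute maximum, and put
\[
 S=\eps\sqrt{n_2}\sup_{\tau\in\cT_n}\wh f_{j(\tau)}|\wh Q(\tau)-Q(\tau)| .
\]
By \eqref{eq:onestep}, $S$ is within $CN^{-\beta/4}\log^6N$ of the absolute
maximum of the normalized sum. So (F2) gives
\[
 \sup_z|\Pp(S\le z)-\Psi(z)|\le\delta_n:=CN^{-\beta/7}.
\]
It also gives, with probability at least $1-1/n_2$,
\begin{equation}\label{eq:critical}
 |\Psi(\eps\wh c_{1-\alpha})-(1-\alpha)|\le\delta_n\quad\text{for all }\alpha.
\end{equation}
Joint coverage is the event $\{S\le\eps\wh c_{1-\alpha}\}$. Under
\eqref{eq:critical}, it contains $\{\Psi(S)<1-\alpha-\delta_n\}$ and is
contained in $\{\Psi(S)\le1-\alpha+\delta_n\}$. Both events have probability
within $2\delta_n$ of $1-\alpha$. Averaging over Stage 1 proves the first claim.

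The $r$th smallest of $M$ multiplier maxima can be represented as the
conditional quantile at an independent $\mathrm{Beta}(r,M+1-r)$ level.
Integrating the uniform bound over this level proves the second claim.
\end{proof}

\section{Upper Bound for the Gaussian Maximum}\label{app:upper}

\begin{lemma}[Maximum under the chosen profile]\label{lem:upper}
Let $(X_j)_{0\le j\le K}$ be centered Gaussian with covariance $\Gamma+\Gamma'$
as in \eqref{eq:domination}. Fix $\eta>0$ and put
\[
 z_T=\sqrt2\bigl[T-\{\tfrac14+\Lambda(a_*)-\tfrac18a_*^2-\eta\}\log T\bigr].
\]
Then $\Pp(\max_j|X_j|>z_T)\to0$ as $K\to\infty$, uniformly in $\Gamma'$.
\end{lemma}

\begin{proof}
Let $W_t(j)$ be standard Brownian motions with
$d\langle W(j),W(j')\rangle_t=(1-e^{t-T}|j-j'|)_+\,dt$. Write
$X_j=\int_0^T\sigma(t)\,dW_t(j)+X'_j$, where $X'$ is independent of $W$ and has
covariance $\Gamma'$. Put $y=\log^2T$.

\textit{Step 1: a barrier.}
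For fixed $t$, partition the indices into at most $Ce^t$ blocks of diameter at
most $e^{T-t}$. In one block choose an index $j_0$, and let $S$ be the maximum
of $W_t(j)-W_t(j_0)$ over the block. We have
$\E\{W_t(j)-W_t(j')\}^2\le2e^{t-T}|j-j'|$. The Sudakov--Fernique comparison with
Brownian motion and Gaussian concentration give $\E e^{\sqrt2S}\le C$. Tilting
by $e^{\sqrt2W_t(j_0)-t}$ shifts each difference by
$\sqrt2[\Cov\{W_t(j),W_t(j_0)\}-t]\le0$, so
$\E e^{\sqrt2W_t(j_0)-t+\sqrt2S}\le C$. Summing over the blocks gives
\[
 \E\max_je^{\sqrt2W_t(j)-t}\le Ce^t .
\]
This maximum is a submartingale. Doob's inequality on successive unit intervals
shows that, outside an event of probability $CTe^{-\sqrt2y}=o(1)$, all the
events
\[
 \mathcal A_j=\{W_t(j)\le\sqrt2t+y\text{ for all }t\le T\}
\]
occur.

\textit{Step 2: one coordinate.}
Fix $j$. Then $\Var X_j=T+\frac14a_*^2\log T+O(1)$. Let $\Pp^*$ have density
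$\exp(\sqrt2X_j-\Var X_j)$, so that
\begin{equation}\label{eq:tilt}
 \Pp(X_j>z_T,\mathcal A_j)=e^{\Var X_j-\sqrt2z_T}\,
 \E^*\bigl[e^{-\sqrt2(X_j-z_T)};\,X_j>z_T,\ \mathcal A_j\bigr].
\end{equation}
Under $\Pp^*$, the process $\mathsf B_t=\sqrt2t+H(t)-W_t(j)$ is a standard
Brownian motion, where
\[
 H(t)=\sqrt2\int_0^t(\sigma-1)=a_*\bigl\{\sqrt{1+\min(t,T-t)}-1\bigr\}.
\]
Moreover, $X_j-z_T=-\mathsf B_T+R'$, where $R'$ is Gaussian with mean and
variance $O(\log T)$. The events $\{X_j-z_T>y\}$ and $\{|R'|>y\}$ contribute
less than any power of $1/T$ to the expectation in \eqref{eq:tilt}. On the
remaining event, $|\mathsf B_T|\le2y$ and $\mathsf B_t\ge H(t)-y$ for all $t$.
In particular,
\[
 \mathsf B_t\ge a_*\sqrt t-4y\quad\text{and}\quad
 \mathsf B_{T-t}-\mathsf B_T\ge a_*\sqrt t-4y\qquad(0\le t\le T/3).
\]
These two events are independent. For fixed $a<a_*$, we have
$a_*\sqrt t-4y>a\sqrt t$ once $t\ge C_ay^2$. By \eqref{eq:survival} and the
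continuity of $\Lambda$, each event has probability at most
$T^{-\Lambda(a_*)+o(1)}$. Given the increments on the outer thirds, the event
$|\mathsf B_T|\le2y$ has probability at most $Cy/\sqrt T$. Therefore
\[
 \sum_j\Pp(X_j>z_T,\mathcal A_j)
 \le e^{2T-\sqrt2z_T}\,T^{a_*^2/4-1/2-2\Lambda(a_*)+o(1)}=T^{-2\eta+o(1)} .
\]
Together with Step 1 and the symmetry of $X$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Work on the event of Theorem~\ref{thm:onestep}. Since
$\tau_j-\tau_{j-1}\ge r_n$, cell $j$ has probability at most
$3(\tau_j-\tau_{j-1})$. Each inner label thus has probability at most
$3/\ol k_n=24/K$. The total inner probability is within $2r_n\le1/T$ of $\rho$.
So \eqref{eq:domination} holds. By (F1), Lemma~\ref{lem:upper} with $\eta/2$,
\eqref{eq:critical}, and \eqref{eq:BT}, with probability tending to one,
\[
 \wh c_{1-\alpha}\le\frac{\sqrt{B_T}}{\pi\sqrt I}\,z_T
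 =\frac{\sqrt{2T}}{\pi\sqrt I}\{T-(\kappa-\eta/2)\log T+O(1)\}.
\]
Here $T=\log\ol k_n+\log8$. The ratios $f(Q(\tau))/\wh f_{j(\tau)}$, $n/n_2$,
and $I/I_{\eps,\rho_n}$ are all $1+O(1/T)$. They affect only the $O(1)$ term,
and \eqref{eq:intervals} gives the result.
\end{proof}

\section{Lower Bound for Stationary Gaussian Errors}\label{app:gaussian}

Write $\osc(x)=\max_jx_j-\min_jx_j$. In this appendix and the next, $T=\log k$,
and frequencies $m\in\Z_k$ are represented in $(-k/2,k/2]$.

\begin{proposition}[All admissible spectra]\label{prop:gaussian}
Let $X$ be a centered real Gaussian vector on $\Z_k$ with
\[
 \E X_jX_{j'}=\sum_{m\ne0}S_m\ee\{m(j-j')/k\},\qquad S_m>0,\qquad
 \sum_{m\ne0}\frac1{4m^2S_m}\le T .
\]
For every $\eta>0$, uniformly over such spectra,
\[
 \Pp\bigl[\osc(X)\le2\sqrt2\{T-(\kappa+\eta)\log T\}\bigr]\longrightarrow0
 \qquad(k\to\infty).
\]
\end{proposition}

The proof uses the following law on paths.

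\begin{lemma}[Ground-state paths]\label{lem:paths}
Fix $t_0\ge1$. There is a law of continuous paths $(Y_t)_{t\ge0}$, having a
density $\ell_S$ relative to Wiener measure on each interval $[0,S]$, under
which the following hold as $S\to\infty$.
\begin{enumerate}
\item[(a)] $\log\ell_S=\{\cE+o_{\Pp}(1)\}\log S$.
\item[(b)] $Y_S/\sqrt S$ has density $u^2$, $\inf_{t\ge0}Y_t>-\infty$ almost
surely, and $\inf_{t_0\le t\le S}Y_t/\sqrt t\ge S^{-o_{\Pp}(1)}$.
\item[(c)] For every deterministic $C^1$ function $g$,
\[
 \E\Bigl|\int_0^Sg\,dY-\int_{t_0}^Sg(t)\frac{3a_*}{2\sqrt t}\,dt\Bigr|^2
 \le C\int_0^Sg^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $V_s=e^{-s/2}Y_{e^s}$, $s_0=\log t_0$, and $\wt u=u/\sqrt\varphi$. For
$s\ge s_0$, define
\[
 \ell_{e^s}=\wt u(V_{s_0})\wt u(V_s)
 \exp\Bigl\{E(a_*)(s-s_0)-\frac{a_*}4\int_{s_0}^sV_r\,dr\Bigr\}
 \1\{V>0\text{ on }[s_0,s]\}.
\]
By the Feynman--Kac formula, this is a mean-one martingale under Wiener measure.
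It defines the usual ground-state transform. Under the new law,
$(V_s)_{s\ge s_0}$ is a stationary diffusion on $(0,\infty)$ with invariant
density $u^2$, and $dV_s=(u'/u)(V_s)\,ds+d\mathsf B_s$. Its generator is
unitarily equivalent to $E(a_*)-\mathcal H_{a_*}$ and so has a spectral gap.
Given $Y_{t_0}$, the path on $[0,t_0]$ is still a Brownian bridge.

Part (a) follows from the ergodic theorem and \eqref{eq:firstorder}.

The first two claims of (b) follow from stationarity and positivity of $V$. For
the third, It\^o's formula gives
\[
 d\log V_s=\Bigl\{\frac{u'(V_s)}{V_su(V_s)}-\frac1{2V_s^2}\Bigr\}ds
 +\frac{d\mathsf B_s}{V_s}.
\]
Hardy's inequality gives $\int u^2/z^2\le4\int(u')^2<\infty$. So the drift is
integrable and the diffusion coefficient is square integrable. Hence the
supremum of $|\log V|$ over a unit interval has a finite mean. By stationarity,
its supremum over $[s_0,\log S]$ is $o_{\Pp}(\log S)$.

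For (c), on $[t_0,S]$ we have
$dY_t=t^{-1/2}\mathsf d(V_{\log t})\,dt+d\mathsf B'_t$, where $\mathsf B'$ is a
Brownian motion and $\mathsf d(z)=z/2+u'(z)/u(z)$. Under $u^2$, the function
$\mathsf d$ has finite variance and mean $3a_*/2$. By the spectral gap, the
covariances of $\mathsf d(V_s)$ decay exponentially. The variance of
$\int e^{s/2}g(e^s)\mathsf d(V_s)\,ds$ is thus at most
$C\int e^sg(e^s)^2ds\le C\int_0^Sg^2$. The It\^o isometry handles $\mathsf B'$.
On $[0,t_0]$, the integral is the sum of $t_0^{-1}Y_{t_0}\int_0^{t_0}g$ and an
integral against a centered Brownian bridge. Both have second moment at most
$C\int_0^Sg^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gaussian}]
Fix $\eta\in(0,1/10)$. We prove the claim with $C\eta$ in place of $\eta$, where
$C$ is absolute. Put $T_0=5\eta\log T$ and $T'=T-T_0$.

\textit{Step 1: decomposition by resolution.}
For large $k$, let $W_t(j)$, for $j\in\Z_k$ and $0\le t\le T'$, be standard
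Brownian motions with
\[
 \frac d{dt}\langle W(j),W(j')\rangle_t
 =\bigl(1-e^{t-T'}|j-j'|_k\bigr)_+=\sum_mr_t(m)\,\ee\{m(j-j')/k\},
\]
where $|\cdot|_k$ is cyclic distance. With $\sinc x=\sin(\pi x)/(\pi x)$,
Poisson summation gives
\[
 r_t(m)=\sum_{l\in\Z}e^{-t-T_0}\sinc^2\{(m+lk)e^{-t-T_0}\}\ge0,\qquad
 \sum_mr_t(m)=1 .
\]
Put $r(m)=\int_0^{T'}r_t(m)\,dt>0$. For $m\ne0$, let $x=|m|/k\le1/2$. Since
$\sinc^2z\ge1-\pi^2z^2/3$, the term $l=0$ contributes at most
\[
 \frac1{|m|}\int_x^\infty\sinc^2z\,dz\le\frac1{2|m|}-\frac{1-\pi^2/36}k
\]
to $r(m)$. The other terms contribute at most
$k^{-1}\sum_{l\ne0}\{\pi(x+l)\}^{-2}\le(1-4/\pi^2)/k$. Hence
$r(m)\le1/(2|m|)$. Also $r(0)\le e^{-T_0}+1/k\le1$.

Set $\sigma_m^2=S_m/r(m)$ for $m\ne0$, and $\sigma_0=1$. The hypothesis gives
\begin{equation}\label{eq:budget}
 \sum_mr(m)(\sigma_m^{-2}-1)\le T+1-T'=T_0+1 .
\end{equation}
Let $\Delta_m=\min(\sigma_m,2)-1$. Obtain $X^\flat$ from $W_{T'}$ by multiplying
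its $m$th Fourier coefficient by $1+\Delta_m$. Apart from the constant mode,
which does not affect $\osc$, the covariance of $X^\flat$ is dominated by that
of $X$. By (F1) and symmetry, it suffices to show that
\begin{equation}\label{eq:goal}
 \Pp(\max_jX^\flat_j\le z)\to0,\qquad z=\sqrt2\{T-(\kappa+C\eta)\log T\}.
\end{equation}
Put $\mathsf D^2=\sum_m\Delta_m^2r(m)$ and $g(t)=\sum_m\Delta_mr_t(m)$. The
variable $X^\flat_0-W_{T'}(0)$ has variance $\mathsf D^2$. Projecting it on the
path $W(0)$ gives
\begin{equation}\label{eq:regression}
 X^\flat_0=\int_0^{T'}\{1+g(t)\}\,dW_t(0)+R_0,\qquad
 \int_0^{T'}g^2+\Var R_0=\mathsf D^2,
\end{equation}
where $R_0$ is centered and independent of that path.

\textit{Step 2: a tilted path.}
Let $S=T'/3$ and $y_0=\sqrt2(\frac14+\cE)\log T$. Take independent paths
$Y^1,Y^2$ from Lemma~\ref{lem:paths}, with $t_0=t_0(\eta)$ to be chosen in
Step 4. Take an independent $y_*$ uniform on $[y_0,y_0+1]$. Set
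\[
 Y_t=Y^1_t,\qquad Y_{T'-t}=y_*+Y^2_t\qquad(0\le t\le S).
\]
On $[S,2S]$, join the two pieces by a Brownian bridge conditioned to stay above
$\frac12\min(Y_S,Y_{2S})$. Let $\mathsf L_t$ be the density process of the law
of $Y$ relative to Wiener measure. For $t\le S$ it equals $\ell_t(Y^1)$.

Under Wiener measure, the increments on the three thirds are independent. Thus
$\mathsf L_{T'}$, evaluated at our path, is $\ell_S(Y^1)\ell_S(Y^2)$ divided by
two factors. One is the $N(0,S)$ density at $Y_{2S}-Y_S$. The other is the
probability of the conditioning event for the bridge. By
Lemma~\ref{lem:paths}(b), the ratios $Y_S/\sqrt S$ and $Y_{2S}/\sqrt S$ are
tight in $(0,\infty)$. The two factors are therefore of exact orders $T^{-1/2}$
and $1$ in probability. Lemma~\ref{lem:paths}(a) now gives
\[
 \mathsf L_{T'}=e^{\sqrt2y_0}T^{o_{\Pp}(1)},\qquad
 \mathsf L_{T^\eta}=T^{\eta\cE+o_{\Pp}(1)} .
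\]
For any time $t_1$ and any $x>0$, Doob's inequality under Wiener measure shows
that the event
$\{\mathsf L_{t_1}\le x,\ \sup_{t\le t_1}\mathsf L_t>xT^\eta\}$ has probability
at most $T^{-\eta}$ under the law of $Y$. Combining this with $\cE<1$ and
Lemma~\ref{lem:paths}(b), we have, with probability tending to one,
\begin{equation}\label{eq:three}
 \begin{array}{lll}
 \mathsf L_t\le T^{2\eta},&Y_t\ge-\sqrt{\log T}&\text{on }[0,T^\eta],\\
 \mathsf L_t\le e^{\sqrt2y_0}T^{2\eta},&Y_t\ge\log^2T
   &\text{on }[T^\eta,T'-T^\eta],\\
 \mathsf L_t\le e^{\sqrt2y_0}T^{2\eta},&Y_t\ge y_0-\sqrt{\log T}
   &\text{on }[T'-T^\eta,T'].
 \end{array}
\end{equation}
By the Cameron--Martin formula, the law of the path $\sqrt2t-Y_t$ has density
process $M_t=e^{t-\sqrt2Y_t}\mathsf L_t$ relative to Wiener measure. For large
$k$, \eqref{eq:three} implies
\begin{equation}\label{eq:good}
 \int_0^{T'}e^{-t}M_t\,dt+e^{-T'}M_{T'}\le T^{4\eta}.
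\end{equation}
Let $M_t(j)$ be this density process evaluated at the path $W(j)$, and let
$\Pp^\circ=M_{T'}(0)\cdot\Pp$. Under $\Pp^\circ$, the path $\sqrt2t-W_t(0)$ has
the law of $Y$, and $R_0$ keeps its law.

\textit{Step 3: such paths occur in the field.}
Let $Z(j)$ be $M_{T'}(j)$ times the indicator that $M(j)$ satisfies
\eqref{eq:good}, and put $\ol Z=k^{-1}\sum_jZ(j)$. By Step 2, $\E\ol Z\to1$. Let
$Z_t(j)$ be the conditional mean of $Z(j)$ given the field up to time $t$. Then
$Z_t(j)\le M_t(j)$. The function $\Upsilon(t)=\E Z_t(0)^2$ is nondecreasing and
satisfies $\Upsilon(t)=\E\{Z(0)Z_t(0)\}\le\E\{Z(0)M_t(0)\}$. So \eqref{eq:good}
yields
\[
 \int_0^{T'}e^{-t}\Upsilon(t)\,dt+e^{-T'}\Upsilon(T')\le T^{4\eta}.
\]
Paths at cyclic distance $i\ge e^{T'}$ are independent. Paths at distance
$1\le i<e^{T'}$ have independent increments after time $t=T'-\log i$. For such a
pair, $\E\{Z(j)Z(j')\}=\E\{Z_t(j)Z_t(j')\}\le\Upsilon(t)$. Comparing the sum
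over $i$ with an integral, we get
\[
 \Var\ol Z\le\frac1k\Bigl\{3\Upsilon(T')
 +2e^{T'}\int_0^{T'}e^{-t}\Upsilon(t)\,dt\Bigr\}
 \le3e^{-T_0}T^{4\eta}=3T^{-\eta}.
\]
Thus $\ol Z\to1$ in probability. On the event in \eqref{eq:goal}, $\ol Z$ equals
$k^{-1}\sum_jZ(j)\1\{X_j^\flat\le z\}$. By stationarity, the mean of the latter
is at most $\Pp^\circ(X_0^\flat\le z)$. It remains to show that this probability
tends to zero.

\textit{Step 4: the value at the end of the path.}
Put $\upsilon(t)=3a_*/(2\sqrt t)$ and $\upsilon(T'-t)=-\upsilon(t)$ for
$t_0\le t\le S$, and $\upsilon=0$ elsewhere. Then
$\int\upsilon^2\le\frac92a_*^2\log T$. Under $\Pp^\circ$, uniformly in the
spectrum,
\[
 \int_0^{T'}g\,dY=\int_0^{T'}g\upsilon\,dt+O_{\Pp}(\mathsf D).
\]
On the outer thirds this is Lemma~\ref{lem:paths}(c). On the middle third, the
linear part of $Y$ contributes at most $\mathsf D|Y_{2S}-Y_S|/\sqrt S$. The
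centered bridge contributes a term with second moment at most $\mathsf D^2$
before conditioning, and the reciprocal probability of the conditioning event is
tight.

Since $\eta\mathsf D^2+\eta\log T\ge2\eta\mathsf D\sqrt{\log T}$, equation
\eqref{eq:regression} shows that, with $\Pp^\circ$-probability tending to one,
\begin{equation}\label{eq:value}
 X_0^\flat\ge\sqrt2T'-y_0-1-\eta\log T
 +\int_0^{T'}\sum_mr_t(m)
 \{\sqrt2\Delta_m-\Delta_m\upsilon(t)-\eta\Delta_m^2\}\,dt .
\end{equation}
We bound the integrand pointwise. For $\sigma>0$, let
$\Delta=\min(\sigma,2)-1$ and
$\Omega=\sqrt2\Delta+(\sigma^{-2}-1)/\sqrt2$. If $\sigma\le2$, then
$\Omega=\Delta^2(2\sigma+1)/(\sqrt2\sigma^2)$. If $\sigma>2$, then
$\Omega\ge1/\sqrt2$. So $\Omega\ge\Delta^2/\sqrt2$ always, and
$\Omega\ge(3/\sqrt2-\eta)\Delta^2$ when $|\Delta|\le c_\eta$, for some
$c_\eta>0$. Choose $t_0$ so that $|\upsilon|\le c_\eta/2$. Then
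\[
 \Omega-\Delta\upsilon-\eta\Delta^2\ge-\frac{\upsilon^2}{6\sqrt2-8\eta}.
\]
For $|\Delta|\le c_\eta$ this follows by completing the square, and otherwise
the left side is nonnegative. By \eqref{eq:budget}, the integral in
\eqref{eq:value} is therefore at least
\[
 -\frac{T_0+1}{\sqrt2}-\frac{9a_*^2\log T}{2(6\sqrt2-8\eta)}
 \ge-\sqrt2\bigl(\tfrac38a_*^2+C\eta\bigr)\log T .
\]
Since $\frac14+\cE+\frac38a_*^2=\kappa$ by \eqref{eq:firstorder}, we obtain
$\Pp^\circ(X_0^\flat\le z)\to0$ after enlarging $C$. This proves
\eqref{eq:goal}.
\end{proof}

\section{Reduction from Interactive Protocols}\label{app:reduction}

\begin{lemma}[Averaging precision matrices]\label{lem:averaging}
For a symmetric convex body $\cK$, the map $A\mapsto\cN_A(\cK)$ is log-concave
on positive definite matrices.
\end{lemma}

\begin{proof}
After a linear change of variables, two given matrices $A_1,A_2$ are diagonal.
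By (F3), $\cN_{A_1}(\cK)\cN_{A_2}(\cK)\le\cN_{(A_1A_2)^{1/2}}(\cK)^2$. Since
$(A_1A_2)^{1/2}\preceq(A_1+A_2)/2$, (F1) gives midpoint log-concavity.
Continuity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Denote the equally spaced targets by $\tau_j=\tau_0+\rho j/k$, $0\le j\le k$,
and put $w=w_n(k,\rho;\kappa+\eta)$. The growth condition gives
$k^{1+\beta}r_n\le N^{-c}$. We construct a prior on $\cF_n$ under which the
event in the theorem has probability tending to zero.

\textit{Step 1: a submodel.}
Let $\mathsf b$ be a trapezoidal probability density on $[0,1]$ that vanishes
within $T^{-2}/10$ of the endpoints, is at most $1+T^{-2}$, and is
$CT^2$-Lipschitz. For $1\le j\le k$, let $P_j$ have density
$(k/\rho)\,\mathsf b[k\{F_0(x)-\tau_{j-1}\}/\rho]$ relative to $F_0$. With
$\rho'=\rho/(1+T^{-2})$, there is a probability measure $P_\partial$ such that
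\[
 F_0=\frac{\rho'}k\sum_{j=1}^kP_j+(1-\rho')P_\partial .
\]
Let $\mathbb H=\{\theta\in\R^{\Z_k}:\sum_j\theta_j=0\}$ and
$\Theta=\{\theta\in\mathbb H:\|\theta\|_\infty\le r_n\}$. For $\theta\in\Theta$,
define
\[
 F_\theta=F_0+\sum_{j=1}^k(\theta_j-\theta_{j-1})P_j .
\]
This is again a mixture of the $P_j$ and $P_\partial$, with weight $1-\rho'$ on
$P_\partial$. The added density has H\"older norm at most $Ckr_n(kT^2)^\beta$,
so $F_\theta\in\cF_n$.

Whenever $|F_0(x)-\tau_j|\le\rho/(10kT^2)$, we have
$F_\theta(x)=F_0(x)+\theta_j-\theta_0$. This radius exceeds $2r_n$. So
$F_\theta$ and $F_0$ have the same density near $F_\theta^{-1}(\tau_j)$, and
\[
 F_0\{F_\theta^{-1}(\tau_j)\}=\tau_j-\theta_j+\theta_0 .
\]
For $1\le j\le k$, let $\wh\theta_j$ be $\tau_j$ minus the value of $F_0$ at the
midpoint of $\cI(\tau_j)$, defined arbitrarily if that interval is empty or
unbounded. On the event in the theorem,
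$|\wh\theta_j-\theta_j+\theta_0|\le w+Cw^{1+\beta}$. That event therefore
implies
\begin{equation}\label{eq:osc}
 \osc(\theta-\wh\theta)\le2w+2N^{-1/2}.
\end{equation}

\textit{Step 2: prior and likelihood.}
Let $e_m=(\ee(jm/k))_{j\in\Z_k}$. For a positive semidefinite $A$ on
$\mathbb H$, define the linear functional
\[
 \cB(A)=\sum_{m\ne0}\frac{e_m^*Ae_m}{4k^2\sin^2(\pi m/k)} .
\]
If $A$ is positive definite and commutes with cyclic shifts, then $\cN_A$ is
stationary with spectrum $S_m=1/(e_m^*Ae_m)$. Let $A_0$ correspond to
$S_m=T^3/(N|m|)$. Then $\cB(A_0)\le N/T^2$, and every coordinate has variance at
most $3T^4/N$ under $\cN_{A_0}$. Consequently $\cN_{A_0}(\Theta/2)\to1$. With
$\|\theta\|_A^2=\theta^\top A\theta$, we also have
\begin{equation}\label{eq:norms}
 \|\theta\|_\infty\le\sqrt{3T^4/N}\,\|\theta\|_A\qquad(A\succeq A_0).
\end{equation}
Our prior is $\cN_{A_0}$ conditioned on $\Theta$.

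For user $i$, divide the numbers $\int\mathsf q_i(Z,x)\,dP_j(x)$,
$j\in\{1,\ldots,k,\partial\}$, by their minimum. By \eqref{eq:protocol}, the
results have the form $1+\lambda y_{ij}$ with $y_{ij}\in[0,1]$. Put
\[
 p_i=\frac1k\sum_{j=1}^ky_{ij},\qquad b_i=y_{i\partial},\qquad
 d_i=1+\lambda\{\rho'p_i+(1-\rho')b_i\}.
\]
The likelihood ratio of $F_\theta$ to $F_0$ is
$\prod_i(1+\langle a_i,\theta\rangle)$, where $a_i\in\mathbb H$ is defined by
\[
 \langle a_i,\theta\rangle
 =\frac\lambda{d_i}\sum_{j=1}^k(\theta_j-\theta_{j-1})y_{ij}.
\]
On $\Theta$ we have
$|\langle a_i,\theta\rangle|\le u_n:=2\lambda kr_n\le CN^{-c}$. Set
$A=A_0+\sum_ia_ia_i^\top$, which is a function of $Z$.

\textit{Step 3: the information budget.}
By Parseval's identity,
\[
 \cB(a_ia_i^\top)=\frac{\lambda^2}{d_i^2}\cdot\frac1k\sum_{j=1}^k(y_{ij}-p_i)^2
 \le\frac{\lambda^2p_i(1-p_i)}{d_i^2}.
\]
For every $\theta\in\Theta$, the number of users whose mixture component is not
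$P_\partial$ is binomial with parameters $n$ and $\rho'$. By the product form
\eqref{eq:protocol}, its conditional mean given $(Z,\theta)$ is
\[
 \sum_i\frac{\rho'(1+\lambda p_i)/d_i+\langle a_i,\theta\rangle}
 {1+\langle a_i,\theta\rangle}
 =n\rho'+\lambda\rho'(1-\rho')\sum_i\frac{p_i-b_i}{d_i}+O(nu_n).
\]
This conditional mean has expectation $n\rho'$ and variance at most $n$. As
$\rho'(1-\rho')$ is bounded away from zero,
\[
 \sum_i\frac{p_i-b_i}{d_i}=O_{\Pp}(\sqrt n/\lambda+nkr_n)=O_{\Pp}(nN^{-c}).
\]
Apply Lemma~\ref{lem:information} with $\rho'$ and $\omega_i=1/d_i$, and then
Proposition~\ref{prop:constants}(i). With probability tending to one,
\begin{equation}\label{eq:totalbudget}
 \cB(A)\le nI_{\eps,\rho}(1+T^{-1}).
\end{equation}

\textit{Step 4: comparison of the posterior with $\cN_A$.}
Extend $-\log(1+x)$ from $[-u_n,u_n]$ to a $C^2$ function $\mathsf h$ on $\R$
whose second derivative is constant on each side of that interval. Then
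$|\mathsf h''-1|\le3u_n$. Let $\mu$ be the probability measure on $\mathbb H$
with density proportional to $e^{-V}$, where
\[
 V(\theta)=\tfrac12\|\theta\|_{A_0}^2+\sum_i\mathsf h(\langle a_i,\theta\rangle).
\]
The posterior is $\mu$ conditioned on $\Theta$, and
$(1-3u_n)A\preceq\nabla^2V\preceq(1+3u_n)A$.

In coordinates where $A$ is the identity, apply (F4) to the Brenier map from
$\cN_A$ to $\mu$ and to its inverse. The Jacobian of this map is symmetric, and
its eigenvalues lie almost everywhere in $[(1+3u_n)^{-1/2},(1-3u_n)^{-1/2}]$.
Hence $\mu$ is the law of $\mathsf G+\mathsf R(\mathsf G)$, where
$\mathsf G\sim\cN_A$ and $\mathsf R$ is $2u_n$-Lipschitz for $\|\cdot\|_A$. By
\eqref{eq:norms} and Gaussian concentration, given $Z$,
\begin{equation}\label{eq:transport}
 \Pp\{\|\mathsf R(\mathsf G)-\E\mathsf R(\mathsf G)\|_\infty>N^{-1/2}\}
 \le2k\exp\{-1/(24u_n^2T^4)\}=o(1).
\end{equation}

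The conditioning on $\Theta$ is negligible. Indeed, the transport map is
$2$-Lipschitz. By \eqref{eq:norms}, $\Theta$ contains every point within
$\|\cdot\|_A$-distance $2$ of $\Theta/2$. With $\Phi$ the standard normal CDF,
Gaussian isoperimetry gives
\[
 \mu(\Theta)\ge\Phi[\Phi^{-1}\{\mu(\Theta/2)\}+1].
\]
The mean of $\mu(\Theta/2)/\mu(\Theta)$ is the prior mass of $\Theta/2$, so this
ratio tends to one in probability. Since
$\sup_{x\le x_0}\Phi(x)/\Phi(x+1)<1$ for every $x_0$, it follows that
$\mu(\Theta)\to1$ in probability.

Let $\cK=\{\theta\in\mathbb H:\osc(\theta)\le2w+4N^{-1/2}\}$. Given $Z$, the
vector $\wh\theta$ is fixed, and centering it does not change \eqref{eq:osc}. By
\eqref{eq:transport} and (F1), the posterior probability of \eqref{eq:osc} is at
most $\cN_A(\cK)+o_{\Pp}(1)$.

\textit{Step 5: symmetrization.}
Let $\ol A$ be the average of the conjugates of $A$ by cyclic shifts. Both $\cK$
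and $\cB$ are shift invariant. So $\cB(\ol A)=\cB(A)$, and
Lemma~\ref{lem:averaging} gives $\cN_A(\cK)\le\cN_{\ol A}(\cK)$. Multiply a
vector with law $\cN_{\ol A}$ by $\pi\{nI_{\eps,\rho}(1+T^{-1})/T\}^{1/2}$, and
call the result $X$. Since $k|\sin(\pi m/k)|\le\pi|m|$, inequality
\eqref{eq:totalbudget} implies that $X$ satisfies the hypothesis of
Proposition~\ref{prop:gaussian}. Membership in $\cK$ implies
\[
 \osc(X)\le2\sqrt2\{T-(\kappa+\eta)\log T\}+O(1).
\]
Proposition~\ref{prop:gaussian}, applied with $\eta/2$, shows that
$\cN_{\ol A}(\cK)\to0$ in probability. Taking expectations, the probability of
\eqref{eq:osc} under the prior tends to zero. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For large $N$, all members of $\cF_n$ satisfy Assumption~\ref{ass} with common
constants. Theorems~\ref{thm:coverage} and~\ref{thm:width}, applied with
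$\alpha/2$, give $w_n^\star\le w_n(\ol k_n,\rho_n;\kappa-\eta)$ eventually. If
$k_n\le N^\gamma$, then $\ol k_n=k_n$, and Theorem~\ref{thm:lower} gives
$w_n^\star\ge w_n(k_n-1,\rho_n;\kappa+\eta)$ eventually. As $\eta$ is arbitrary,
the expansion follows. In general, $\cT_n$ contains an equally spaced subset
whose size is of order $\min(k_n,N^{1/5})$ and whose span is at least
$\rho_n/2$. Since $1/5<1/(2+2\beta)$, Theorem~\ref{thm:lower} applies to this
subset and gives the stated order.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alban et~al.(2024)]{Alban2024}
Alban, A., Bovier, A., Gros, A., and Hartung, L. (2024).
From 1 to infinity: The log-correction for the maximum of variable-speed
branching Brownian motion. arXiv:2405.03580.

\bibitem[Anderson(1955)]{Anderson1955}
Anderson, T. W. (1955).
The integral of a symmetric unimodal function over a symmetric convex set and
some probability inequalities.
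\emph{Proceedings of the American Mathematical Society} \textbf{6}, 170--176.

\bibitem[Bairaktari et~al.(2026)]{Bairaktari2026}
Bairaktari, K., Dahl, M. E., and Larsen, K. G. (2026).
The binary tree mechanism is optimal for differentially private continual
counting. arXiv:2607.00876.

\bibitem[Barnes et~al.(2020)]{Barnes2020}
Barnes, L. P., Chen, W.-N., and \"Ozg\"ur, A. (2020).
Fisher information under local differential privacy.
\emph{IEEE Journal on Selected Areas in Information Theory} \textbf{1}, 645--659.

\bibitem[Berestycki(2017)]{Berestycki2017}
Berestycki, N. (2017).
An elementary approach to Gaussian multiplicative chaos.
\emph{Electronic Communications in Probability} \textbf{22}, no.~27.

\bibitem[Bovier and Hartung(2020)]{BovierHartung2020}
Bovier, A. and Hartung, L. (2020).
From 1 to 6: A finer analysis of perturbed branching Brownian motion.
\emph{Communications on Pure and Applied Mathematics} \textbf{73}, 1490--1525.

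\bibitem[Bramson(1978)]{Bramson1978}
Bramson, M. (1978).
Maximal displacement of branching Brownian motion.
\emph{Communications on Pure and Applied Mathematics} \textbf{31}, 531--581.

\bibitem[Bramson and Zeitouni(2012)]{BramsonZeitouni2012}
Bramson, M. and Zeitouni, O. (2012).
Tightness of the recentered maximum of the two-dimensional discrete Gaussian
free field.
\emph{Communications on Pure and Applied Mathematics} \textbf{65}, 1--20.

\bibitem[Breiman(1967)]{Breiman1967}
Breiman, L. (1967).
First exit times from a square root boundary.
\emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and
Probability}, Vol.~II, Part~2, 9--16.

\bibitem[Caffarelli(2000)]{Caffarelli2000}
Caffarelli, L. A. (2000).
Monotonicity properties of optimal transportation and the FKG and related
inequalities.
\emph{Communications in Mathematical Physics} \textbf{214}, 547--563.

\bibitem[Chernozhukov et~al.(2017)]{CCK2017}
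Chernozhukov, V., Chetverikov, D., and Kato, K. (2017).
Central limit theorems and bootstrap in high dimensions.
\emph{Annals of Probability} \textbf{45}, 2309--2352.

\bibitem[Chewi and Pooladian(2023)]{Chewi2023}
Chewi, S. and Pooladian, A.-A. (2023).
An entropic generalization of Caffarelli's contraction theorem via covariance
inequalities. \emph{Comptes Rendus Math\'ematique} \textbf{361}, 1471--1482.

\bibitem[Cordero-Erausquin et~al.(2004)]{CFM2004}
Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. (2004).
The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets
and related problems.
\emph{Journal of Functional Analysis} \textbf{214}, 410--427.

\bibitem[Cormode et~al.(2019)]{Cormode2019}
Cormode, G., Kulkarni, T., and Srivastava, D. (2019).
Answering range queries under local differential privacy.
\emph{Proceedings of the VLDB Endowment} \textbf{12}, 1126--1138.

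\bibitem[Edmonds et~al.(2020)]{Edmonds2020}
Edmonds, A., Nikolov, A., and Ullman, J. (2020).
The power of factorization mechanisms in local and central differential privacy.
\emph{Proceedings of the 52nd ACM Symposium on Theory of Computing}.
arXiv:1911.08339.

\bibitem[Fang and Zeitouni(2012)]{FangZeitouni2012}
Fang, M. and Zeitouni, O. (2012).
Slowdown for time inhomogeneous branching Brownian motion.
\emph{Journal of Statistical Physics} \textbf{149}, 1--9.

\bibitem[Fichtenberger et~al.(2023)]{Fichtenberger2023}
Fichtenberger, H., Henzinger, M., and Upadhyay, J. (2023).
Constant matters: Fine-grained error bound on differentially private continual
observation.
\emph{Proceedings of the 40th International Conference on Machine Learning},
PMLR 202.

\bibitem[Harrison and Leeman(2026)]{Harrison2026}
Harrison, C. and Leeman, E. (2026).
Tight lower bounds for differentially private continual counting.
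arXiv:2609.17650.

\bibitem[Kairouz et~al.(2014)]{Kairouz2014}
Kairouz, P., Oh, S., and Viswanath, P. (2014).
Extremal mechanisms for local differential privacy.
\emph{Advances in Neural Information Processing Systems} \textbf{27}.

\bibitem[Liu et~al.(2026)]{LiuChangHu2026}
Liu, Y., Chang, X., and Hu, Q. (2026).
Sharp critical rates for locally private distribution estimation.
arXiv:2611.01289.

\bibitem[Liu and Hu(2026)]{LiuHu2026}
Liu, Y. and Hu, Q. (2026).
Infinite quantiles inference under local differential privacy.
arXiv:2611.01353.

\bibitem[Liu et~al.(2023)]{Liu2023}
Liu, Y., Hu, Q., Ding, L., and Kong, L. (2023).
Online local differential private quantile inference via self-normalization.
\emph{Proceedings of the 40th International Conference on Machine Learning},
PMLR 202, 21698--21714.

\bibitem[Wang et~al.(2020)]{Wang2020}
Wang, S., Qian, Y., Du, J., Yang, W., Huang, L., and Xu, H. (2020).
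Set-valued data publication with local privacy: Tight error bounds and efficient
mechanisms. \emph{Proceedings of the VLDB Endowment} \textbf{13}, 1234--1247.

\bibitem[Ye and Barg(2018)]{YeBarg2018}
Ye, M. and Barg, A. (2018).
Optimal schemes for discrete distribution estimation under locally differential
privacy. \emph{IEEE Transactions on Information Theory} \textbf{64}, 5662--5676.

\end{thebibliography}
\end{document}
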